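# Approximation Algorithms for Tensor Clustering with Factors Independent of the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor clustering partitions each of the $m$ dimensions of a tensor into at most $k$ clusters, so that the resulting blocks are nearly constant. Jegelka, Sra and Banerjee showed that an $\alpha$-approximation for k-means gives an $\alpha m$-approximation for this problem under squared error. We remove the dependence on $m$ without using additional clusters. With the same number of k-means calls, and a shrinkage step after each call, we obtain the factor $(\sqrt{k-1}+2\sqrt\alpha)^2$, which is $k+O(\sqrt k)$ for constant $\alpha$. The algorithm takes polynomial time even when only the nonzero entries are listed. For such inputs the leading constant is optimal, since the factor $k-2-\epsilon$ is NP-hard. For tensors listed in full and fixed $k$, we give a $(1+\epsilon)$-approximation whose running time is a polynomial of degree independent of $m$. Both algorithms extend to Hilbertian metrics, including absolute error, and to Bregman divergences of bounded curvature.

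## 1 Introduction

The k-means problem groups the rows of a matrix. Two of its generalizations concern us here:

- *Co-clustering* groups both rows and columns, and represents each resulting submatrix by one number.
- *Tensor clustering* [3] does the same along all $m$ dimensions of a tensor, with error measured by a squared distance, a metric, or a Bregman divergence.

The known approximation guarantees come from clustering each dimension separately. For matrices under squared error, Anagnostopoulos et al. [1] and Puolamäki et al. [18] showed that this loses a factor of 2. Jegelka, Sra and Banerjee [12, Theorem 3.1] treated all orders. Given a one-dimensional algorithm with factor $\alpha$, their method CoTeC achieves $\alpha m$ for squared error and $2\alpha m$ for metrics. For Bregman divergences it achieves $\alpha m$ times a curvature ratio. A subroutine that handles $t$ dimensions at once replaces $m$ by $m/t$, which is still linear in $m$.

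To our knowledge, these general bounds have since improved only through $\alpha$; the value $3+\ln 2+\epsilon$ is now available for Euclidean k-means [2]. The factor $m$ also appears in the related problem of Tucker decomposition, where Fahrbach and Ghadiri [9] proved it tight for the standard algorithms. It is natural to ask whether every additional dimension must weaken the guarantee.

### 1.1 Contributions

Our main result replaces $\alpha m$ by $(\sqrt{k-1}+2\sqrt\alpha)^2$. The order disappears, and $\alpha$ no longer multiplies the term linear in $k$. A reduction from hypergraph vertex cover shows that, for sparse inputs and squared error, this is optimal up to a factor $1+o(1)$ as $k$ grows. For inputs listed in full, we reduce the factor to $1+\epsilon$ in polynomial time for fixed $k$ and $\epsilon$, with the order unrestricted.

Several ingredients have precedents. Updating the tensor after each dimension is the idea of the sequentially truncated higher-order SVD [20]. Our accounting follows the local-ratio method of Bar-Yehuda and Even [5]. Shrinking the retained directions to spread a loss is familiar from Liberty's Frequent Directions [14]. The approximation scheme uses SVD dimension reduction as in [10], enumeration of linearly separated partitions as in [11], and Nesterov's smoothing [17]. The new steps are a shrinkage rule adapted to the k-means residual, and two charging arguments that keep errors from accumulating across dimensions.

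## 2 Background

### 2.1 Tensors

Let $A\in\mathbb R^{n_1\times\cdots\times n_m}$ have entries $a_i$, where $i$ is a multi-index, and let $N=\prod_j n_j$. We also use tensors $Y$ whose entries are vectors in a Euclidean space. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm.

The multilinear product $(T_1,\dots,T_m)\cdot Y$ applies the matrix $T_j$ along dimension $j$. Actions along different dimensions commute. The *unfolding* of $Y$ along $j$ is the matrix whose $n_j$ rows are the slices of $Y$ in that dimension. A matrix acting along $j$ multiplies this unfolding from the left. Orthogonal projections acting along other dimensions multiply it from the right by an orthogonal projection.

An input is in *full format* if all $N$ entries are listed. It is in *coordinate format* if the index sets are listed together with those entries that differ from a default value $a_0$, usually $0$. Running times count arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive. Section 3.2 discusses finite precision for the main algorithm.

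### 2.2 Tensor clustering

A clustering $\mathcal C$ partitions the indices of each dimension $j$ into at most $k_j\le n_j$ clusters. We assume $n_j\ge2$ and $k=\max_j k_j\ge 2$. A *block* is a product of one cluster from each dimension. The objective is
$$J(\mathcal C)=\sum_{\text{blocks }\mathcal I}\ \min_{z}\sum_{i\in\mathcal I}d(a_i,z),$$
and $J_{\rm OPT}$ is its minimum. The allowed centers $z$ include the entries of $A$. We assume that the best center of a block can be found in polynomial time, as is the case for means and medians.

Besides squared error and general metrics, we consider two classes from [12].

- $d$ is *Hilbertian* if $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for a map $\phi$ into a Hilbert space. Examples are $|x-y|^p$ for $0<p\le2$ [19].
- A *Bregman divergence* is $d(x,y)=f(x)-f(y)-f'(y)(x-y)$ with $f$ strictly convex. As in [12], we assume that for some $0<\sigma_L\le\sigma_U$ and all $x,y$ in the convex hull of the entries,
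$$\sigma_L\, d(x,y)\le (x-y)^2\le\sigma_U\, d(x,y).\tag{2.1}$$

We identify a partition with the orthogonal projection $P$ that averages within its clusters, and call $P$ a *$k$-partition* if it has at most $k$ clusters. The k-means cost of $P$ on the rows of a matrix $B$ is $\|(I-P)B\|^2$. The one-cluster partition is denoted $\Pi$, so $P\Pi=\Pi P=\Pi$.

For each divergence we will choose a feature map $\phi$ and let $Y$ have entries $\phi(a_i)$. For $\mathcal C=(P_1,\dots,P_m)$, put
$$W(\mathcal C)=\|Y-\mathcal C\cdot Y\|^2=\|Y\|^2-\|\mathcal C\cdot Y\|^2 .$$
The map will be chosen so that
$$W(\mathcal C)\le J(\mathcal C)\le\rho_d\,W(\mathcal C)\quad\text{for all }\mathcal C.\tag{2.2}$$
For squared error, $\phi(x)=x$ and $J=W$.

## 3 Algorithm and Analysis

Our algorithm, **Ri**dge **Te**nsor **C**lustering (RiTeC), uses any Euclidean k-means algorithm with approximation factor $\alpha$.

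> 1. Set $Y_0=Y$. For $j=1,\dots,m$:
>    - Let $B$ be the unfolding of $Y_{j-1}$ along $j$. Run k-means on its rows to obtain a $k_j$-partition $P_j$.
>    - Put $E=(I-P_j)B$, $D=(P_j-\Pi)B$ and $\tau=\|E\|^2$.
>    - If $\tau=0$, set $T_j=P_j$. Otherwise set
> $$s=\frac{\tau}{\sqrt{\alpha(k-1)}},\qquad H=D(sI+E^\top E)^{-1}D^\top,\qquad T_j=\bigl(\Pi+H(I+H)^{-1}\bigr)^{1/2}.$$
>    - Obtain $Y_j$ by applying $T_j$ to $Y_{j-1}$ along dimension $j$.
> 2. Return $\mathcal C=(P_1,\dots,P_m)$, with centers computed from the original tensor $A$.

The matrix $T_j$ replaces slices by their cluster means, and then shrinks these means toward the overall mean. The shrunken tensor serves only to guide later decisions. A part of the data that many dimensions could give up at low cost gradually loses weight, so the algorithm does not keep paying to preserve it.

### 3.1 Results

**Theorem 3.1 (Approximation).** *For every order $m$ and all $k_1,\dots,k_m\le k$, RiTeC returns a clustering with*
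$$J(\mathcal C)\le\rho_d\,\Gamma\,J_{\rm OPT},\qquad \Gamma=\bigl(\sqrt{k-1}+2\sqrt\alpha\bigr)^2,$$
*where*

1. *$\rho_d=1$ for $d(x,y)=(x-y)^2$;*
2. *$\rho_d=2$ for Hilbertian $d$, and $\rho_d=O(\log v)$ for any metric when $A$ takes $v\ge2$ distinct values;*
3. *$\rho_d=\sigma_U/\sigma_L$ for Bregman divergences satisfying (2.1).*

*Apart from its $m$ calls to k-means, it runs in time polynomial in the input size, in either format.*

**Theorem 3.2 (Hardness).** *Fix $k\ge4$ and $\epsilon\in(0,1)$. For binary tensors in coordinate format, with the order part of the input, it is NP-hard to find a clustering of cost at most $(k-2-\epsilon)J_{\rm OPT}$. This holds for squared error and for every metric.*

**Theorem 3.3 (Approximation scheme).** *For a tensor of any order in full format and $\epsilon\in(0,1]$, a clustering of cost at most $(1+\epsilon)J_{\rm OPT}$ can be found deterministically in time*

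1. *$N^{O(k^2/\epsilon^2)}$ for squared error;*
2. *$N^{O(k^2/\epsilon^4)}$ for Hilbertian $d$;*
3. *$N^{O(k^2(\sigma_U/\sigma_L)^2/\epsilon^2)}$ for Bregman divergences satisfying (2.1).*

*The implied constants are absolute. In particular, they do not depend on $m$.*

### 3.2 Analysis: Theorem 3.1, Euclidean case

We prove the following for every vector-valued tensor $Y$. If $\mathcal C$ is the output of RiTeC, then
$$W(\mathcal C)\le\Gamma\,W(\mathcal C^*)\quad\text{for every clustering }\mathcal C^*.\tag{3.1}$$
Together with (2.2), this gives the factor in Theorem 3.1. We first recall a standard identity from ridge regression.

**Lemma 3.4 (Ridge).** *Let $K$ be positive definite and $H=DK^{-1}D^\top$. For every matrix $U$,*
$$\min_Z\Bigl\{\|D(U-Z)\|^2+\operatorname{tr}(Z^\top KZ)\Bigr\}=\operatorname{tr}\bigl(U^\top D^\top(I+H)^{-1}DU\bigr),$$
*and the minimum is attained at $Z=K^{-1}D^\top(I+H)^{-1}DU$.*

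*Proof.* Put $X=(I+H)^{-1}DU$, so the proposed minimizer is $Z=K^{-1}D^\top X$. Then $D(U-Z)=(I+H)X-HX=X$. Hence $KZ=D^\top D(U-Z)$, which is the stationarity condition of the convex objective. The value at $Z$ is $\operatorname{tr}(X^\top(I+H)X)$, as claimed. ∎

Now fix one iteration, and write $P=P_j$ and $T=T_j$. For an orthogonal projection $U$ acting on $B$ from the right, define
$$L(U)=\|BU\|^2-\|TBU\|^2 .$$
Thus $L(I)$ is the squared norm removed in this iteration, and $L(U)$ is the part removed within the range of $U$.

**Lemma 3.5 (One dimension).** *We have $T=TP$ and $\|T\|_{\rm op}\le1$. Moreover, for every $k_j$-partition $P^*$ and every orthogonal projection $U$,*
$$L(I)\le\Gamma\,\Bigl(\|(I-P^*)B(I-U)\|^2+L(U)\Bigr).\tag{3.2}$$

*Proof.* If $\tau=0$, then $T=P$ and $TB=B$, so all claims are immediate. Assume $\tau>0$.

The matrix $H$ is positive semidefinite, and its range lies in that of the projection $P-\Pi$. Hence $0\preceq H(I+H)^{-1}\preceq P-\Pi$, and so $0\preceq T^2\preceq P$. This proves the first two claims. The same range condition gives
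$$I-T^2=(I-P)+(P-\Pi)(I+H)^{-1}(P-\Pi).$$
Therefore $B^\top(I-T^2)B=E^\top E+D^\top(I+H)^{-1}D$. Lemma 3.4 with $K=sI+E^\top E$ yields
$$L(U)=\|EU\|^2+\min_Z\Bigl\{\|D(U-Z)\|^2+\|EZ\|^2+s\|Z\|^2\Bigr\}.\tag{3.3}$$

*The left side of (3.2).* In (3.3), take $U=I$ and let $Z$ be the orthogonal projection onto the row space of $D$. Then $D(I-Z)=0$, $\|EZ\|^2\le\tau$, and $\|Z\|^2=\operatorname{rank}D\le k-1$. Thus
$$L(I)\le 2\tau+(k-1)s.\tag{3.4}$$

*The right side of (3.2).* Put $F=(I-P^*)B$ and $g=\|F(I-U)\|^2+L(U)$. The k-means guarantee gives
$$\|F\|^2\ge\tau/\alpha>0.\tag{3.5}$$
Let $Z$ now be the minimizer in (3.3). Its formula in Lemma 3.4 shows that $Z=ZU$. Define
$$X=F(I-U)+(I-P^*)\bigl(D(U-Z)+EU\bigr).$$
Right multiplication by $U$ annihilates the first summand and fixes the second, so the summands are orthogonal. Left multiplication by $P$ fixes $D(U-Z)$ and annihilates $EU$, so these two matrices are orthogonal as well. Consequently
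$$\|X\|^2\le\|F(I-U)\|^2+\|D(U-Z)\|^2+\|EU\|^2 .$$
By (3.3), this means
$$\|X\|^2+\|EZ\|^2+s\|Z\|^2\le g.\tag{3.6}$$

Since $B=\Pi B+D+E$ and $(I-P^*)\Pi=0$, we have $F=(I-P^*)(D+E)$. Substituting this into the definition of $X$ gives
$$F=X-(I-P^*)EZ+FZ.$$
The triangle inequality, Cauchy–Schwarz and (3.6) now give
$$\|F\|\le\|X\|+\|EZ\|+\|F\|\,\|Z\|\le\sqrt g\,\sqrt{2+\|F\|^2/s}.$$
Square, divide by $\|F\|^2$, and use (3.5) to get $1\le g\,(2\alpha/\tau+1/s)$. Combining this with (3.4),
$$L(I)\le\bigl(2\tau+(k-1)s\bigr)\Bigl(\frac{2\alpha}{\tau}+\frac1s\Bigr)g
=\Bigl(2+\sqrt{\tfrac{k-1}{\alpha}}\Bigr)\Bigl(2\alpha+\sqrt{\alpha(k-1)}\Bigr)g=\Gamma g.\qquad∎$$

The lemma holds for all $U$ at once. We may therefore let $U$ depend on the unknown optimal partitions of the remaining dimensions.

*Proof of (3.1).* Let $\mathcal C^*=(P_1^*,\dots,P_m^*)$, and define
$$\Phi_j=\bigl\|Y_j-(I,\dots,I,P^*_{j+1},\dots,P^*_m)\cdot Y_j\bigr\|^2 .$$
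Then $\Phi_0=W(\mathcal C^*)$ and $\Phi_m=0$.

In iteration $j$, the partitions $P_{j+1}^*,\dots,P_m^*$ act on $B$ from the right as an orthogonal projection $Q$. With $U=I-Q$,
$$\Phi_{j-1}=\|B-P_j^*BQ\|^2=\|BU\|^2+\|(I-P_j^*)BQ\|^2,\qquad \Phi_j=\|T_jBU\|^2 .$$
So $\Phi_{j-1}-\Phi_j$ is exactly the bracket in (3.2), and
$$\|Y_{j-1}\|^2-\|Y_j\|^2\le\Gamma\,(\Phi_{j-1}-\Phi_j).\tag{3.7}$$
Summing over $j$ gives $\|Y\|^2-\|Y_m\|^2\le\Gamma\,W(\mathcal C^*)$.

Finally, $T_j=T_jP_j$ implies $Y_m=(T_1,\dots,T_m)\cdot(\mathcal C\cdot Y)$. Each $T_j$ is a contraction, so $\|Y_m\|\le\|\mathcal C\cdot Y\|$. Hence
$$W(\mathcal C)=\|Y\|^2-\|\mathcal C\cdot Y\|^2\le\|Y\|^2-\|Y_m\|^2\le\Gamma\,W(\mathcal C^*).\qquad∎$$

**Running time.** It suffices to treat coordinate format. Translate $\phi$ so that $\phi(a_0)=0$; this does not change $W$. Then
$$Y_{j-1}=\sum_p u_1^p\otimes\cdots\otimes u_m^p\otimes y_p,$$
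with one term for each listed entry $p$, whose feature vector is $y_p$. Initially each $u_l^p$ is a standard basis vector, and iteration $l$ multiplies it by $T_l$. The $n_j\times n_j$ Gram matrix
$$BB^\top=\sum_{p,q}\langle y_p,y_q\rangle\Bigl(\prod_{l\ne j}\langle u_l^p,u_l^q\rangle\Bigr)u_j^p(u_j^q)^\top$$
can thus be computed in polynomial time. Factoring it gives an equivalent k-means instance in $\mathbb R^{n_j}$. It also determines $H$, because the Woodbury identity gives
$$sH=DD^\top-DE^\top(sI+EE^\top)^{-1}ED^\top .$$
The full tensor is never formed. Blocks without a listed entry have center $a_0$ and need not be reported.

**Finite precision.** Suppose the squared distances between feature vectors are integers. Then $W$ is either $0$ or at least $1/2$, by (3.8) below. Replace each $T_j$ by a rational contraction $T_j'=T_j'P_j$ with $\|T_j'-T_j\|_{\rm op}\le\xi$. This changes $L(I)$ and $L(U)$ by at most $2\xi\|Y\|^2$. Lemma 3.5 holds for every $B$, so the errors simply add, and (3.1) acquires the term $2m(\Gamma+1)\xi\|Y\|^2$. Polynomially many bits therefore give the factor $\Gamma+\epsilon$. Exact rational inputs for k-means come from an $LDL^\top$ factorization of the Gram matrix, after writing each pivot as a sum of rational squares by binary expansion.

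### 3.3 Analysis: Theorem 3.1, Metric case

It remains to verify (2.2). A block $\mathcal I$ with $b$ entries contributes
$$W_{\mathcal I}=\min_w\sum_{i\in\mathcal I}\|\phi(a_i)-w\|^2=\frac1{2b}\sum_{i,i'\in\mathcal I}\|\phi(a_i)-\phi(a_{i'})\|^2\tag{3.8}$$
to $W$. Let $J_{\mathcal I}$ be its contribution to $J$. Taking a uniformly random entry of the block as its center shows that
$$J_{\mathcal I}\le\frac1b\sum_{i,i'\in\mathcal I}d(a_i,a_{i'}).\tag{3.9}$$

If $d$ is Hilbertian, use its own map $\phi$. The first form in (3.8) gives $W_{\mathcal I}\le J_{\mathcal I}$, and the second form with (3.9) gives $J_{\mathcal I}\le2W_{\mathcal I}$. The inner products needed by the algorithm are $\frac12\bigl(d(x,a_0)+d(y,a_0)-d(x,y)\bigr)$.

Now let $d$ be any metric. Every $v$-point metric embeds into Euclidean space with distortion $\lambda=O(\log v)$ [6], and such an embedding can be found in polynomial time [15]. Unsquared Euclidean distance is itself Hilbertian [19]. We thus obtain a map $\phi$ on the values of $A$ with
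$$\|\phi(x)-\phi(y)\|^2\le d(x,y)\le\lambda\|\phi(x)-\phi(y)\|^2.$$
The triangle inequality through the best center gives $J_{\mathcal I}\ge\frac1{2b}\sum_{i,i'}d(a_i,a_{i'})\ge W_{\mathcal I}$. By (3.9), $J_{\mathcal I}\le2\lambda W_{\mathcal I}$. This proves Case 2. ∎

### 3.4 Theorem 3.1 with Bregman divergences

Take $\phi(x)=x/\sqrt{\sigma_U}$. The best center of a block is its mean, both for $d$ [4] and for squared error. Apply (2.1) to each entry and its block mean, and sum. The result is $W\le J\le(\sigma_U/\sigma_L)W$, which proves Case 3 and completes the proof of Theorem 3.1. ∎

### 3.5 Analysis: Theorem 3.2

Dinur, Guruswami, Khot and Regev [7] proved that, for every $q\ge3$ and $\epsilon>0$, minimum vertex cover in $q$-uniform hypergraphs is NP-hard to approximate within $q-1-\epsilon$. We reduce from this problem with $q=k-1$.

*Construction.* Let the hypergraph have vertex set $V$, and fix a positive integer $t$. The *tokens* are the vertices together with $2|V|+1$ dummies. Each token receives a position in the tensor, using two kinds of dimensions.

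- There are $\lceil\log_2(3|V|+1)\rceil$ *name dimensions*, each of size 2 and with two clusters allowed. In these, the tokens receive distinct binary strings.
- For each edge $e$ there are $qt$ *edge dimensions*, each with the $k+1$ indices $e\cup\{0,*\}$ and with $k$ clusters allowed. In these, a token $u$ has index $u$ if $u\in e$, and index $*$ otherwise.

The tensor is $1$ at the token positions and $0$ elsewhere. Its coordinate format has polynomial size.

Splitting a cluster never increases $J$, so we may assume that the name dimensions are fully split. Each block then contains at most one token, and blocks without a token cost nothing. Let $c(b)$ be the cost of a block of size $b$ containing a token. For squared error, $c(b)=1-1/b$. For a metric scaled so that $d(0,1)=1$, the triangle inequality gives $c(b)=1$ for $b\ge2$. In both cases
$$c(1)=0,\qquad 1-1/b\le c(b)\le1 .$$

*From a cover to a clustering.* In each dimension of an edge $e$, merge index $0$ with a cover vertex of $e$, and leave the other indices as singletons. Tokens outside the cover lie in blocks of size one. So $J_{\rm OPT}$ is at most the size of a minimum cover.

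*From a clustering to a cover.* Given $\mathcal C$, we find a cover of size at most $J(\mathcal C)/(1-2^{-t})$. If $J(\mathcal C)>|V|$, take $V$.

Otherwise $*$ is a singleton in every edge dimension, since merging it anywhere would make every dummy cost at least $1/2$. In each dimension of $e$, the $k$ indices $e\cup\{0\}$ therefore occupy at most $k-1$ clusters. Hence some vertex of $e$ is not a singleton there. Among the $qt$ dimensions of $e$, some vertex is a non-singleton at least $t$ times, so its block has size at least $2^t$. The vertices whose blocks have size at least $2^t$ thus form a cover, and each costs at least $1-2^{-t}$.

A factor $k-2-\epsilon$ for clustering would give the factor $(q-1-\epsilon)/(1-2^{-t})$ for vertex cover. For a large enough constant $t$, this is at most $q-1-\epsilon/2$. ∎

### 3.6 Analysis: Theorem 3.3

The scheme also treats the dimensions in order, but it branches over a list of partitions in each. The list for dimension $j$ has size $n_j^{O(1)}$, so there are $N^{O(1)}$ branches. We cannot afford accuracy $\epsilon/m$ per dimension, since that would put $m$ in the exponent. Instead we charge the error in each dimension to the squared norm removed there.

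Call a convex function $G$ on a Euclidean space *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. Such a function satisfies [16, Theorem 2.1.5]
$$\frac{\|\nabla G(x)-\nabla G(y)\|^2}{2\beta}\le G(x)-G(y)-\langle\nabla G(y),x-y\rangle\le\frac\beta2\|x-y\|^2.\tag{3.10}$$

**Lemma 3.6 (Smoothing).** *Let $\eta\in(0,1)$. In the three cases of Theorem 3.3, put $\beta=2$, $2/\eta$ and $2\sigma_U/\sigma_L$, respectively. There are a constant $c$ and a convex $\beta$-smooth function $G$ such that*
$$\tilde J(\mathcal C)=c-\sum_iG\bigl((\mathcal C\cdot Y)_i\bigr)$$
*satisfies $(1-\eta)J(\mathcal C)\le\tilde J(\mathcal C)\le J(\mathcal C)$ for all $\mathcal C$.*

*Proof.* For squared error, take $G(y)=y^2$ and $c=\|Y\|^2$.

For a Bregman divergence, the linear terms cancel within each block, so $J(\mathcal C)=\sum_i f(a_i)-\sum_i f((\mathcal C\cdot A)_i)$. On the convex hull of the entries,
$$(f'(x)-f'(y))(x-y)=d(x,y)+d(y,x)\le 2(x-y)^2/\sigma_L .$$
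Extend $f$ beyond this interval by its tangent lines. Then $G(y)=f(\sqrt{\sigma_U}\,y)$ and $c=\sum_if(a_i)$ have the required properties.

For Hilbertian $d$, let $\mathcal Z$ be a finite set of allowed centers that contains the entries and a best center for every possible block. Work in the span of $\phi(\mathcal Z)$. Let $h(w)$ be the minimum of $\mathbb E\|\phi(z)\|^2$ over random $z\in\mathcal Z$ with $\mathbb E\phi(z)=w$, or $+\infty$ if there is no such $z$. This is a closed convex function. Define
$$G(y)=\max_w\bigl\{2\langle y,w\rangle-(1-\eta)h(w)-\eta\|w\|^2\bigr\}.$$
This is the conjugate of a $2\eta$-strongly convex function, evaluated at $2y$. Such a conjugate is $1/(2\eta)$-smooth [17], so $G$ is $2/\eta$-smooth.

Let $x$ be a uniformly random entry of a block. Expanding the squares gives
$$\mathbb E\|\phi(x)\|^2-G(\mathbb E\phi(x))=\min\Bigl\{\mathbb E\,d(x,z)-\eta\,\mathbb E\|\phi(z)-\mathbb E\phi(z)\|^2\Bigr\},$$
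where the minimum is over random $z\in\mathcal Z$ independent of $x$. The mean minimizes expected squared distance, so the variance on the right lies between $0$ and $\mathbb E\,d(x,z)$. The right side is thus between $1-\eta$ and $1$ times the cost per entry of the block. Multiply by the block size, sum over blocks, and take $c=\|Y\|^2$. ∎

We may restrict $G$ to the span of the entries of $Y$. The algorithm never evaluates $G$, because the following list works for all smooth functions at once.

**Lemma 3.7 (Candidate partitions).** *Let $B$ have $n\ge\max\{k,2\}$ rows, let $\theta$ be their optimal k-means cost, and let $\delta\in(0,1]$. In time $n^{O(k^2/\delta^2)}$ times a polynomial in the size of $B$, one can compute a list $\mathcal L$ of $n^{O(k^2/\delta^2)}$ $k$-partitions with the following property. For every convex $\beta$-smooth function $g$ on rows, there is $\hat P\in\mathcal L$ such that, writing $\mathcal G(X)=\sum_{l=1}^n g(X_{l,:})$,*
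$$\mathcal G(\hat PB)\ge\mathcal G(PB)-5\beta\delta\,\theta\quad\text{for every $k$-partition }P.$$

*Proof.* Put $r=k+\lceil k/\delta^2\rceil$. Let $\tilde B$ be the rank-$r$ truncated SVD of $B$, and let $R=B-\tilde B$. Since $PB$ has rank at most $k$, the squared singular values of $B$ beyond the first $k$ sum to at most $\theta$. Hence
$$\|R\|_{\rm op}^2\le\frac{\theta}{r+1-k}\le\frac{\delta^2\theta}{k}.\tag{3.11}$$

*The list.* Any $k$ affine functions on the row space of $\tilde B$ define a partition: assign each row of $\tilde B$ to the first function that is largest on it. Let $\mathcal L$ consist of all such partitions. Each is determined by the signs of $n\binom k2$ linear forms in at most $k(r+1)$ coefficients. These sign vectors are the faces of a hyperplane arrangement. There are $n^{O(kr)}$ of them, and they can be listed in time $n^{O(kr)}$ [8].

*The list contains a maximizer for $\tilde B$.* Let $P$ maximize $\mathcal G(P\tilde B)$, and let $\ell_a$ be the tangent affine function of $g$ at the mean of cluster $a$. These functions, repeated if there are fewer than $k$, define some $\hat P\in\mathcal L$. Since $g\ge\ell_a$ and affine functions commute with averaging,
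$$\mathcal G(\hat P\tilde B)\ge\sum_l\max_a\ell_a(\tilde B_{l,:})\ge\mathcal G(P\tilde B).$$
So $\hat P$ is also a maximizer.

*Returning to $B$.* For an arbitrary $k$-partition $P$, write
$$\nabla_P=\nabla\mathcal G(P\tilde B),\qquad\gamma(P)=\mathcal G(\tilde B)-\mathcal G(P\tilde B).$$
The rows of $\nabla_P$ are constant on clusters. Hence $P\nabla_P=\nabla_P$, the rank of $\nabla_P$ is at most $k$, and $\langle\nabla_P,\tilde B-P\tilde B\rangle=0$. Applying (3.10) to $\mathcal G$ gives
$$\frac{\|\nabla\mathcal G(\tilde B)-\nabla_P\|^2}{2\beta}\le\gamma(P)\le\frac\beta2\|(I-P)\tilde B\|^2\le\frac\beta2\|(I-P)B\|^2 .$$
The last step holds because $\tilde B$ is $B$ times an orthogonal projection. Since $\hat P$ minimizes $\gamma$, we get $\gamma(\hat P)\le\beta\theta/2$. With $\Delta=\gamma(P)-\gamma(\hat P)\ge0$, it follows that
$$\|\nabla_P-\nabla_{\hat P}\|\le\sqrt{2\beta\gamma(P)}+\sqrt{2\beta\gamma(\hat P)}\le2\beta\sqrt\theta+\sqrt{2\beta\Delta}.$$
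This difference of gradients has rank at most $2k$, so (3.11) yields
$$\langle\nabla_P-\nabla_{\hat P},R\rangle\le\sqrt{2k}\,\|R\|_{\rm op}\|\nabla_P-\nabla_{\hat P}\|\le2\sqrt2\,\beta\delta\theta+2\delta\sqrt{\beta\theta\Delta}.$$
Also $\|PR\|^2\le k\|R\|_{\rm op}^2\le\delta^2\theta$. Using (3.10) again,
$$\mathcal G(PB)\le\mathcal G(P\tilde B)+\langle\nabla_P,R\rangle+\tfrac12\beta\delta^2\theta,\qquad
\mathcal G(\hat PB)\ge\mathcal G(\hat P\tilde B)+\langle\nabla_{\hat P},R\rangle .$$
Subtract, and use $2\delta\sqrt{\beta\theta\Delta}\le\Delta+\beta\delta^2\theta$. This gives
$$\mathcal G(PB)-\mathcal G(\hat PB)\le\bigl(2\sqrt2\,\delta+\tfrac32\delta^2\bigr)\beta\theta\le5\beta\delta\theta.\qquad∎$$

*Proof of Theorem 3.3.* Set $\eta=\epsilon/4$, take $\beta$ from Lemma 3.6, and set $\delta=\epsilon/(20\beta)$.

Build a search tree with $Y_0=Y$ at the root. At a node with tensor $Y_{j-1}$, apply Lemma 3.7, with $k_j$ in place of $k$, to its unfolding $B$ along $j$. For each $P_j$ in the list, create a child $Y_j$ by applying $P_j$ along $j$. Evaluate $J$ at every leaf and return the best clustering. The number of leaves is $\prod_jn_j^{O(k^2/\delta^2)}=N^{O(k^2/\delta^2)}$, which gives the stated running times.

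Let $(P_1^*,\dots,P_m^*)$ be optimal. We choose a path in the tree and follow the hybrid clusterings
$$\mathcal C^{(j)}=(P_1,\dots,P_j,P^*_{j+1},\dots,P_m^*).$$
Suppose $P_1,\dots,P_{j-1}$ have been chosen. The partitions $P^*_{j+1},\dots,P_m^*$ act on the rows of $B$ as an orthogonal projection $Q$. For a row $b$, let $g(b)$ be the sum of $G$ over the entries of the slice $bQ$. Then $g$ is convex and $\beta$-smooth, and
$$\tilde J(P_1,\dots,P_{j-1},P,P^*_{j+1},\dots,P_m^*)=c-\mathcal G(PB).$$
Lemma 3.7 provides a child $P_j$ with
$$\tilde J(\mathcal C^{(j)})\le\tilde J(\mathcal C^{(j-1)})+5\beta\delta\,\theta_j,$$
where $\theta_j$ is the optimal $k_j$-means cost of $B$. As $P_j$ is itself a $k_j$-partition,
$$\theta_j\le\|(I-P_j)B\|^2=\|Y_{j-1}\|^2-\|Y_j\|^2 .$$
For the leaf $\mathcal C=\mathcal C^{(m)}$ we therefore have $\sum_j\theta_j\le W(\mathcal C)\le J(\mathcal C)$, by (2.2). Summing along the path and using Lemma 3.6,
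$$(1-\eta)J(\mathcal C)\le\tilde J(\mathcal C)\le J_{\rm OPT}+5\beta\delta\,J(\mathcal C).$$
Thus $J(\mathcal C)\le J_{\rm OPT}/(1-\epsilon/2)\le(1+\epsilon)J_{\rm OPT}$. ∎

### 3.7 Implications

#### 3.7.1 Concrete factors

The polynomial-time $(3+\ln2+\epsilon)$-approximation for k-means [2] gives $\Gamma\le(\sqrt{k-1}+3.85)^2$. For fixed $k$, the $(1+\epsilon)$-approximation of [13] makes $\Gamma$ arbitrarily close to $k+3+4\sqrt{k-1}$. A randomized subroutine can be repeated $O(\log m)$ times per dimension, keeping the cheapest partition, so that all iterations succeed with constant probability.

By Theorem 3.2, unless P = NP, the best polynomial-time factor for squared error in coordinate format lies between $k-2$ and $k+O(\sqrt k)$. For absolute error it lies between $k-2$ and $2k+O(\sqrt k)$.

**Table 1.** Approximation factors. Here $\kappa=\sigma_U/\sigma_L$, and $\alpha_d$ is a one-dimensional factor for the divergence $d$.

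| Divergence | CoTeC [12] | Theorem 3.1 | Theorem 3.3 (full format; $k,\kappa$ fixed) |
|---|---|---|---|
| Squared error | $\alpha m$ | $\Gamma$ | $1+\epsilon$ |
| Absolute error, Hilbertian metrics | $2\alpha_d m$ | $2\Gamma$ | $1+\epsilon$ |
| Bregman | $\kappa\alpha_d m$ | $\kappa\Gamma$ | $1+\epsilon$ |
| Any metric, $v$ values | $2\alpha_d m$ | $O(\Gamma\log v)$ | not covered |

#### 3.7.2 Dimensions with many clusters

We have $\Gamma<\alpha m$ exactly when $m>\bigl(2+\sqrt{(k-1)/\alpha}\bigr)^2$. For smaller orders the bound of [12] is at least as good, and the two bounds can be combined.

Suppose $k_j\le k$ for all but $p$ dimensions, and set $T_j=P_j$ in those $p$. Each of them removes squared norm at most $\alpha\|(I-P_j^*)B\|^2$. This is at most $\alpha W(\mathcal C^*)$, because the earlier updates are contractions along other dimensions. These iterations do not increase $\Phi_j$, and the others satisfy (3.7). The resulting factor is $\rho_d(\alpha p+\Gamma)$.

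## 4 An Example

The dependence on $m$ cannot be removed by a better analysis of CoTeC, even for $k=3$ and exact k-means. The following instance is in the spirit of the Tucker examples in [9].

Apply the construction of Section 3.5 to the star with edges $\{v_0,v_j\}$, $1\le j\le \ell$, using one dimension per edge and $k=3$. Change the entry of token $v_0$ to 2. The order is $m=\ell+O(\log\ell)$.

In the dimension of edge $j$, the slices indexed by $v_0$, $v_j$, $0$ and $*$ are orthogonal. Their squared norms are $4$, $1$, $0$ and more than $4$. Merging two of them costs half the sum of their squared norms, so exact k-means merges $v_j$ with $0$. CoTeC therefore has squared error $\ell/2$. Merging $v_0$ with $0$ in every edge dimension costs less than $4$, so the ratio exceeds $\ell/8$.

Projecting after each dimension without shrinking makes the same choices, since the weight of $v_0$ never changes. By Theorem 3.1, RiTeC with exact k-means has ratio at most $(2+\sqrt2)^2<12$ for every $\ell$.

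## 5 Conclusions

Tensor clustering admits approximation factors that do not depend on the order. Under squared error, one k-means call and one shrinkage step per dimension give the factor $k+O(\sqrt k)$, which is asymptotically optimal for sparse inputs unless P = NP. For tensors listed in full and fixed $k$, the factor $1+\epsilon$ is attainable in polynomial time, uniformly over all orders.

Three questions remain open: whether the $O(\sqrt k)$ term is needed, whether the factor $\log v$ for general metrics can be removed, and whether the exponent in Theorem 3.3 can be made independent of $\epsilon$ when the order is unbounded.
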